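\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\kl}{\mathrm{kl}}

\title{A Short Proof of the PAC Bound for\\ Episodic Finite-Horizon MDPs with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a constrained Markov decision process (CMDP), an agent minimizes one expected cost while keeping others within budget. Kalagarla, Jain and Nuzzo bound the number of episodes in which their algorithm {\tt UC-CFH} is not $\epsilon$-optimal by $\tO\big(\frac{SAC^2H^2}{\epsilon^2}\log\frac1\delta\big)$, for $S$ states, $A$ actions, horizon $H$ and at most $C$ successors per state-action pair. We give a short proof, which also replaces $C^2$ by $C$. Its main step applies the Cauchy--Schwarz inequality to the reciprocal of a shifted value function and telescopes. It uses no variances of value functions, no recursion over moments, and no knownness or importance categories. We also correct the algorithm's internal confidence level by a logarithmic factor, and show that a correction is necessary.
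\end{abstract}

\section{Introduction}

Constrained Markov decision processes \cite{altman} model tasks in which performance has to be balanced against limits on risk or resources. When the dynamics are unknown, a probably approximately correct (PAC) guarantee bounds the number of episodes in which a learner misses the optimal cost, or exceeds a budget, by more than $\epsilon$. Kalagarla, Jain and Nuzzo \cite{kjn} gave such a guarantee, quadratic in the horizon, for an optimistic algorithm called {\tt UC-CFH}.

The difficulty lies in that quadratic dependence. Following \cite{lh,db}, their proof sorts state-action pairs into a two-parameter family of categories and imports a bound on how often a category is overfull. It then controls the error of the optimistic value by local variances, treats the variances as costs of a new MDP, and unrolls the resulting recursion.

\textbf{Contribution.} We replace both parts. Each visit to a state-action pair incurs a \emph{charge}, of order $C/n$ if the pair's estimate uses $n$ samples, and capped at $\epsilon/(2H)$. One Cauchy--Schwarz inequality shows that an episode with small expected charge is $\epsilon$-optimal (Lemma~\ref{lem:value}). The algorithm's doubling rule bounds the total charge of every run (Lemma~\ref{lem:charge}). The only result quoted in the proof is a Chernoff bound for coin tosses.

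The resulting bound is linear in $C$. So the quadratic dependence, which \cite{kjn} attributes to using confidence sets that fit in a linear program, comes from the analysis alone. Two points in the specification of \cite{kjn} need care: the support of the plausible models and the internal confidence level. Section~\ref{sec:alg} settles both. The Appendix, which the proof does not use, shows that the theorem would otherwise be false.

\textbf{Related Work.} The category method is also applied to CMDPs in \cite{hbks}. Regret bounds for optimistic CMDP algorithms appear in \cite{emp}. For one constraint and time-dependent transitions, a different, primal-dual algorithm returns a near-optimal policy after $\tO(SAH^3/\epsilon^2)$ episodes \cite{lly}.

Closest in method are comparisons of two processes through their one-step Hellinger distances. These go back at least to \cite{kls}, and include the Hellinger chain rules of \cite{jayram,fkqr,fhqr} and of Wu (see \cite[Lemma~1.5]{hg}). Wang et al.\ \cite{wzls} obtain nearly horizon-free bounds for unconstrained optimistic learning from Hellinger distances and a variance analysis. In semi-bandit optimization, \cite{hg,zn} use the chain rule, and the outline of \cite{hg} (Bernstein intervals, Hellinger distances, visit counts) is the same as ours.

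Without its cap, Lemma~\ref{lem:value} follows up to constants from a chain rule. Our proof bypasses the chain rule and yields the cap as well, which removes the need for a separate treatment of rarely visited pairs. Its one-step inequality is the easy half of the classical variational formula for the Hellinger distance \cite[Ch.~7]{pw}. We have not seen it telescoped in this way. Summing over doubling counts \cite{joa} and comparing realized with expected visits by an exponential supermartingale \cite{dlb} are standard.

\section{Preliminaries}

\subsection{Notation}
For distributions $\mu,\nu$ on a finite set, write $\mu(f)=\sum_y\mu(y)f(y)$. Their squared Hellinger distance is
\[
D(\mu,\nu)=\sum_y\big(\sqrt{\mu(y)}-\sqrt{\nu(y)}\big)^2=2-2\sum_y\sqrt{\mu(y)\nu(y)}.
\]
The symbol $\tO$ hides logarithmic factors, and $1/0=\infty$.

\subsection{Finite-Horizon Constrained MDPs}
There are $S$ states and $A$ actions. An episode starts at a fixed state $s_1$ and lasts $H$ steps. Under a policy $\pi=(\pi_h)$ and a transition model $p=(p_h)$, we draw $a_h\sim\pi_h(\cdot|s_h)$ and $s_{h+1}\sim p_h(\cdot|s_h,a_h)$. A cost function $g$ has values $g_h(s,a)\in[0,1]$, and
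\[
V^\pi(g,p)=\E^{\pi,p}\sum_{h=1}^H g_h(s_h,a_h).
\]
We write $Q_h^\pi(s,a;g,p)$ for the expected cost of steps $h,\dots,H$ starting from $(s_h,a_h)=(s,a)$. A CMDP has an objective cost $c$, constraint costs $d_1,\dots,d_I$ and thresholds $l_1,\dots,l_I$. Its optimal value is
\[
V^*=\min\{V^\pi(c,p): V^\pi(d_i,p)\le l_i\text{ for all }i\}.
\]

\section{The Learning Problem}

The true model $p$ is unknown and does not depend on $h$. The learner knows the costs, the thresholds, and sets $\Succ(s,a)$ of size at most $C\le S$ that contain the support of $p(\cdot|s,a)$. With no prior knowledge, each is the whole state space and $C=S$. A policy $\pi$ is \emph{$\epsilon$-optimal} if $V^\pi(c,p)\le V^*+\epsilon$ and $V^\pi(d_i,p)\le l_i+\epsilon$ for all $i$. Otherwise it is \emph{$\epsilon$-suboptimal}.

\begin{assumption}\label{asm}
Some policy meets all the constraints under $p$.
\end{assumption}

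\section{The {\tt UC-CFH} Algorithm}\label{sec:alg}

\paragraph{Algorithm Description.} Given an accuracy $\epsilon\in(0,1)$ and an internal confidence level $\delta'\in(0,1)$, the parameters of \cite{kjn} are
\begin{gather*}
w_{\min}=\frac{\epsilon}{4HSA},\qquad \ell=\log_2\frac{SH}{w_{\min}}\ge2,\qquad N_{\max}=SA\ell,\qquad L=\ln\frac4{\delta'}>1,\\
m=\frac{2304\,C^2H^2L}{\epsilon^2}\,(\log_2\log_2H)^2\,\log_2^2\frac{8H^2S^2A}{\epsilon}.
\end{gather*}
For $H\le2$ the iterated logarithm degenerates, and we read it as $1$. The only lower bound on $m$ that we need is
\begin{equation}\label{eq:m}
m\ge 288\,CH^2L/\epsilon^2 .
\end{equation}

Each pair $(s,a)$ has a \emph{count} $n(s,a)$ of observed transitions that are in use, and a number $v(s,a)$ of later ones that are pending. Both start at zero. The pair is \emph{due} if
\[
v(s,a)\ge\max\{mw_{\min},n(s,a)\}\quad\text{and}\quad n(s,a)<SmH.
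\]
In phase $k$ the algorithm computes a policy $\pi^k$ and plays it until an episode ends with some pair due. It then \emph{updates} one due pair, chosen in any way, by putting that pair's pending observations into use: $n\leftarrow n+v$ and $v\leftarrow0$. Phase $k+1$ follows.

\paragraph{Optimistic Planning.} Let $\bar p$ be the empirical distribution of the $n=n(s,a)$ transitions in use at $(s,a)$, with $\bar p=0$ if $n=0$. The set $B^k(s,a)$ consists of the distributions $\mu$ on $\Succ(s,a)$ such that, for every $s'$,
\begin{equation}\label{eq:B}
|\mu(s')-\bar p(s')|\le\sqrt{\frac{2\bar p(s')(1-\bar p(s'))L}{\max\{1,n\}}}+\frac{7L}{3\max\{1,n-1\}}.
\end{equation}
The restriction to $\Succ(s,a)$ is implicit in \cite{kjn}: it is absent from the displayed confidence set, but is used in Algorithm~1 and in the proof of Lemma~6 there. Write $\tilde p\in B^k$ if $\tilde p_h(\cdot|s,a)\in B^k(s,a)$ for all $h,s,a$. By linear programming, the algorithm finds
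\begin{equation}\label{eq:plan}
(\pi^k,\tilde p^k)\in\operatorname*{argmin}_{\pi,\ \tilde p\in B^k}\{V^\pi(c,\tilde p): V^\pi(d_i,\tilde p)\le l_i\text{ for all }i\}.
\end{equation}
If this problem is infeasible, $\pi^k$ is arbitrary.

\begin{theorem}\label{thm}
Let $\epsilon,\delta'\in(0,1)$ and $n_{\max}=2H(Sm+N_{\max})$. Except with probability at most
\begin{equation}\label{eq:fail}
2SAC\,\lceil L\ln n_{\max}\rceil\,\delta',
\end{equation}
the number of episodes in which {\tt UC-CFH} plays an $\epsilon$-suboptimal policy is at most
\begin{equation}\label{eq:bound}
2m+1200\,N_{\max}CH^2L/\epsilon^2 .
\end{equation}
In particular, given $\delta\in(0,1)$, take $\delta'=4e^{-L}$ with $L\ge2$ the least integer that makes \eqref{eq:fail} at most $\delta$. Then, with probability at least $1-\delta$, there are $\tO\big(\frac{SACH^2}{\epsilon^2}\log\frac1\delta\big)$ such episodes.
\end{theorem}

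The theorem covers the value $\delta'=\delta/(2SAC\ell)$ printed in \cite{kjn}, for which \eqref{eq:fail} is $\delta$ times the logarithmic factor $\lceil L\ln n_{\max}\rceil/\ell$. In \cite{kjn} no such factor appears, because a concentration bound for a fixed sample size is applied at the random size $n(s,a)$. Appendix~\ref{app:delta} shows that with the printed value the failure probability can exceed $\delta$.

\section{PAC Analysis}

Put $\lambda=\epsilon/(2H)$, and let $n_t(s,a)$ be the count during episode $t$. The \emph{charge} for a visit to $(s,a)$ in that episode is
\[
b_t(s,a)=\begin{cases}\min\{\lambda,\ 36CL/n_t(s,a)\}&\text{if }n_t(s,a)<SmH,\\ 0&\text{otherwise.}\end{cases}
\]
Let $X_t=\sum_{h=1}^Hb_t(s_h,a_h)$ be the charge incurred in episode $t$, so that $0\le X_t\le\lambda H\le1$. Let $x_t$ be its expectation given everything decided before the episode, including the policy.

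\subsection{Proof of Theorem 1}

The lemmas are proved in the next subsection. By Lemmas~\ref{lem:cover} and~\ref{lem:charge}, except with probability at most \eqref{eq:fail},
\begin{equation}\label{eq:good}
p\in B^k\text{ for all }k\qquad\text{and}\qquad\sum_{t\ge1}x_t\le m\lambda^2+150\,N_{\max}CL.
\end{equation}
Assume \eqref{eq:good}, and consider an episode $t$, in phase $k$, with $x_t\le\lambda^2/2$. Lemma~\ref{lem:diam} and \eqref{eq:m} give
\[
\min\big\{\lambda,\ D\big(p(\cdot|s,a),\tilde p^k_h(\cdot|s,a)\big)\big\}\le b_t(s,a)+\frac{36CL}{SmH}\le b_t(s,a)+\frac{\lambda^2}{2H}.
\]
So by Lemma~\ref{lem:value}, every cost function $g$ satisfies
\[
V^{\pi^k}(g,p)-V^{\pi^k}(g,\tilde p^k)\le H\lambda+\frac H\lambda\Big(x_t+\frac{\lambda^2}2\Big)\le2H\lambda=\epsilon .
\]
Since $p\in B^k$, Assumption~\ref{asm} and \eqref{eq:plan} give $V^{\pi^k}(c,\tilde p^k)\le V^*$ and $V^{\pi^k}(d_i,\tilde p^k)\le l_i$. Hence $\pi^k$ is $\epsilon$-optimal.

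By \eqref{eq:good}, at most $2m+300N_{\max}CL/\lambda^2$ episodes have $x_t>\lambda^2/2$, and this number is \eqref{eq:bound}. For the last assertion, $n_{\max}/L$ is at most polynomial in $S,A,H,1/\epsilon$, so the chosen $L$ is $O(\log\frac{2SAH}{\epsilon\delta})$. Both terms of \eqref{eq:bound} then have the stated order, the first because $C^2\le SC$. \qed

\subsection{Technical Lemmas}

\subsubsection{The confidence sets contain the true model}

Call an episode \emph{closing} if it ends a phase.

\begin{lemma}\label{lem:updates}
Each pair is updated at most $2\ell$ times, so there are at most $2N_{\max}$ closing episodes. While its count has a given value $n<SmH$, a pair receives fewer than $\max\{mw_{\min},n\}$ visits in non-closing episodes. No count exceeds $n_{\max}$.
\end{lemma}

\begin{proof}
The first update makes the count at least $mw_{\min}$, and each later one at least doubles it. A $j$-th update with $j\ge2$ therefore requires $2^{j-2}mw_{\min}<SmH$, so $j<\ell+2\le2\ell$. The second claim holds because no pair is due at the end of a non-closing episode. Consequently an update has $n<SmH$ and $v\le SmH+2N_{\max}H$, which gives the third.
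\end{proof}

We use the time-uniform Chernoff bound of \cite[Theorem~1]{garivier}. If $\bar\theta_n$ is the mean of the first $n$ terms of an i.i.d.\ Bernoulli$(\theta)$ sequence and $\kl$ is the binary relative entropy, then for $L>1$ and $N\ge2$,
\begin{equation}\label{eq:chernoff}
\Pr\big[\exists n\le N:\ n\,\kl(\bar\theta_n,\theta)\ge L\big]\le2e\lceil L\ln N\rceil e^{-L}.
\end{equation}
(The ordinary Chernoff bound and a union over $n$ give $2Ne^{-L}$. That leads to the same $\tO$ bound, with a smaller $\delta'$.)

\begin{lemma}\label{lem:cover}
Except with probability at most $\frac e2SAC\lceil L\ln n_{\max}\rceil\delta'$, we have $p\in B^k$ for all $k$.
\end{lemma}

\begin{proof}
Draw in advance, for each pair, the i.i.d.\ sequence of successors that its visits will produce. Apply \eqref{eq:chernoff} with $N=n_{\max}$ to each of the at most $SAC$ probabilities $\theta=p(s'|s,a)\in(0,1)$. Suppose that none of these events occurs. For a count $n\ge1$, put $e_n=|\bar\theta_n-\theta|$ and $\sigma^2=\bar\theta_n(1-\bar\theta_n)$. As $y(1-y)$ is $1$-Lipschitz on $[0,1]$,
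\[
\frac Ln\ge\kl(\bar\theta_n,\theta)=\int_{\bar\theta_n}^{\theta}\frac{y-\bar\theta_n}{y(1-y)}\,dy\ge\frac{e_n^2}{2(\sigma^2+e_n)}.
\]
Thus $e_n\le\sqrt{2\sigma^2L/n}+2L/n$, which implies \eqref{eq:B}. If $n=0$ or $\theta\in\{0,1\}$, then \eqref{eq:B} is trivial.
\end{proof}

\subsubsection{The total charge}

\begin{lemma}\label{lem:charge}
Except with probability at most $\delta'/4$, we have $\sum_tx_t\le m\lambda^2+150N_{\max}CL$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:updates}. Closing episodes incur a total charge of at most $2N_{\max}$. In the other episodes, a pair is charged at most $\lambda mw_{\min}$ while its count is zero. It is charged at most $n\cdot36CL/n$ at each of the at most $2\ell$ later values $n\ge mw_{\min}$. So in every run
\[
\sum_tX_t\le2N_{\max}+SA(\lambda mw_{\min}+72\ell CL)\le R:=\tfrac12m\lambda^2+74N_{\max}CL .
\]
Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-X_t}$ is at most $e^{-x_t/2}$. Hence $\E\exp\sum_{t\le T}(x_t/2-X_t)\le1$ for all $T$, and monotone convergence gives $\E\exp(\sum_tx_t/2)\le e^R$. By Markov's inequality, $\sum_tx_t\le2R+2L$ except with probability at most $e^{-L}=\delta'/4$.
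\end{proof}

\subsubsection{From model error to value error}

\begin{lemma}\label{lem:diam}
Any $\mu,\nu\in B^k(s,a)$ satisfy $D(\mu,\nu)\le36CL/n(s,a)$.
\end{lemma}

\begin{proof}
We may assume $n=n(s,a)\ge1$. Fix $s'$, and put $u=L/n$, $y=|\sqrt{\mu(s')}-\sqrt{\bar p(s')}|$ and $z=\sqrt{\mu(s')}+\sqrt{\bar p(s')}\ge y$. Then \eqref{eq:B} gives $yz\le\sqrt{2u}\,z+14u/3$. If $y>3\sqrt u$, dividing by $z$ gives $y<(\sqrt2+14/9)\sqrt u<3\sqrt u$, a contradiction. So $y\le3\sqrt u$, and likewise for $\nu$. Each of the at most $C$ terms of $D(\mu,\nu)$ is therefore at most $36u$.
\end{proof}

The last lemma takes the place of the variance recursion.

\begin{lemma}\label{lem:value}
For any policy $\pi$, cost function $g$, model $\tilde p$ and $\lambda>0$,
\[
V^\pi(g,p)-V^\pi(g,\tilde p)\le H\lambda+\frac H\lambda\,\E^{\pi,p}\sum_{h=1}^{H}\min\{\lambda,D_h\},
\]
where $D_h=D\big(p(\cdot|s_h,a_h),\tilde p_h(\cdot|s_h,a_h)\big)$.
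\end{lemma}

\begin{proof}
Let $\mu,\nu$ be distributions, let $\rho=\sum_y\sqrt{\mu(y)\nu(y)}\le1$, and let $f$ take values in $[1,1+\lambda]$. By Cauchy--Schwarz, $\rho^2\le\mu(1/f)\,\nu(f)$. Hence
\begin{equation}\label{eq:step}
\frac1{\nu(f)}-\mu\Big(\frac1f\Big)\le\frac{1-\rho^2}{\nu(f)}\le2(1-\rho)=D(\mu,\nu).
\end{equation}
The left side is also at most $1-\frac1{1+\lambda}\le\lambda$.

Define the following quantities, which all lie in $[1,1+\lambda]$:
\[
U_0=1+\frac\lambda HV^\pi(g,\tilde p),\qquad U_h=1+\frac\lambda H\Big(\sum_{j<h}g_j(s_j,a_j)+Q^\pi_h(s_h,a_h;g,\tilde p)\Big)\quad(1\le h\le H).
\]
Condition on the trajectory up to $(s_h,a_h)$, where $0\le h<H$. Let $\mu$ and $\nu$ be the laws of the next pair $(s_{h+1},a_{h+1})$ under $p$ and under $\tilde p$. Both draw the action from $\pi$, so $D(\mu,\nu)=D_h$, with $D_0=0$. The Bellman equation for $\tilde p$ says that $\nu(U_{h+1})=U_h$. Apply \eqref{eq:step} with $f=U_{h+1}$, take expectations under $(\pi,p)$ and sum over $h$:
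\[
\frac1{U_0}-\E^{\pi,p}\frac1{U_H}\le\E^{\pi,p}\sum_{h=1}^{H}\min\{\lambda,D_h\}.
\]
Now $U_H-1$ is $\lambda/H$ times the total cost, and $1-y\le\frac1{1+y}\le1-y+\lambda^2$ on $[0,\lambda]$. So the left side is at least $\frac\lambda H\big(V^\pi(g,p)-V^\pi(g,\tilde p)\big)-\lambda^2$.
\end{proof}

\section{Conclusions}

The PAC guarantee for {\tt UC-CFH} follows from one telescoping inequality and a count of charges, and it holds with linear dependence on $C$. The constraints enter only through the planning problem \eqref{eq:plan}, because Lemma~\ref{lem:value} controls all cost functions at once.

\appendix
\section{Why the Two Adjustments Are Needed}

Neither example below is used in the proof of Theorem~\ref{thm}. In both, $\epsilon=1/2$ and $C=2$.

\subsection{The confidence level}\label{app:delta}

We show that with $\delta'=\delta/(2N_{\max}C)$, the algorithm can be $\epsilon$-suboptimal forever with probability greater than $\delta$. Let $r$ be a large integer, $L=r^4$ and $d=2r^{16}$.

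\emph{A stopping rule.} For a fair coin put $Z_n=(2\bar\theta_n-1)\sqrt n$. Let $z=\sqrt{2L}+5/L$ and $n_i=r^{16}+ir^{13}$ for $0\le i<r^3$. Call the coin \emph{misleading} if $Z_{n_i}>z$ for some $i$. Let $\tau\in[d/2,d)$ be the first such $n_i$, or the last $n_i$ if there is none. For a misleading coin, the interval \eqref{eq:B} built from $\tau$ tosses misses $1/2$.

The binomial tail $\Pr[Z_n>z]$ is asymptotic to the normal tail when $z\to\infty$ and $z^3/\sqrt n\to0$ \cite[VII.6]{feller}. So $\Pr[Z_{n_i}>z]=\Theta(e^{-L}/r^2)$. For $i<j$, Hoeffding's inequality gives
\[
\Pr[Z_{n_i}+Z_{n_j}>2z]\le\exp\big(-z^2/(1+\sqrt{n_i/n_j})\big)\le e^{-L-r/8}.
\]
By the Bonferroni inequalities, a coin is misleading with probability $\Theta(re^{-L})$.

\emph{The CMDP.} At $s_1$ the agent may \emph{quit} to a sink at objective cost $1$, and nothing else has objective cost. Otherwise it walks to the sink along a corridor of $d^2$ states, each of which diverts it with probability $\eta$ to a hub of its own. Each hub has its own ring $\mathbb Z_d$. At a hub the agent can wait or move to $0\in\mathbb Z_d$. At $y\in\mathbb Z_d$ it can step to $y+1$, return to the hub, or toss a fair coin that sends it to $y+1$ (tails) or $y+2$ (heads).

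The time after step $d^2+2$ consists of $d$ windows of length $2d^2$. In window $y$, a policy $\pi^\circ$ that never quits goes from the hub to $y$, makes $\tau$ laps of the ring tossing only at $y$, and returns to the hub. This policy is Markov: $n<d$ laps with $j$ heads take $nd-j$ steps, so the time determines $n$ and $j$.

Constrain the occupancy measure $(\Pr[s_h=s,a_h=a])_{h,s,a}$ to the segment between those of $\pi^\circ$ and of quitting. This takes finitely many linear inequalities. Their coefficients can be shifted and scaled into $[0,1]$, because the total mass is $H$. Then $V^*=0$, $A=3$ and $S,H=\Theta(d^3)$, so $mw_{\min}<d/2$ for large $r$. The input $\delta$ that produces our $L$ is $8CN_{\max}e^{-L}=\Theta(d^3e^{-L}\log r)$.

\emph{The failure.} While $p\in B^k$, the algorithm plays $\pi^\circ$. Any point of the segment other than quitting determines each random transition of $\pi^\circ$ at the step where it is first used. So once an interval misses, the algorithm must quit. The offending pair is then never sampled again, and the algorithm quits forever.

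Draw the coins and the corridor outcomes in advance. For small $\eta$, with probability at least $1/2$ and independently of the coins, no hub is re-entered within $2N_{\max}$ episodes of its first entry. On this event, if the algorithm never quit, Lemma~\ref{lem:updates} would force every coin to be first updated with exactly $\tau$ tosses. So it quits if any of the $d^3$ coins is misleading. The failure probability is therefore $\Omega(d^3re^{-L})$, which exceeds $\delta$ for large $r$.

\subsection{The support of the plausible models}

We show that if $B^k(s,a)$ may put mass outside $\Succ(s,a)$, then $\Omega(SAH^3)$ episodes can be $\epsilon$-suboptimal. Let $H$ be large, $\delta=1/H$ and $K=H^2$. Take $K$ sinks, $K$ blocks of two states, and $K+1$ actions. At $s_1$, action $0$ leads to a sink at objective cost $1$, and action $j\ge1$ leads to block $j$. There is no other objective cost. Within a block, every action leads to each of its two states with probability $1/2$. One constraint limits the expected time in blocks to $H-2$, so every policy of objective cost zero violates it by $1$.

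Suppose that $p\in B^k$ for all $k$, which has probability $1-o(1)$ by Lemma~\ref{lem:cover}. Let $\alpha=20/H^2$, and suppose that a pair $(s,a)$ in a block has count at most $\gamma H^4$, for a small constant $\gamma>0$. All its radii in \eqref{eq:B} are at least $\alpha/K$. The two intervals within the block contain $1/2$, so their radii are at least $2\alpha$. Hence
\[
(1-\alpha)\,\frac{p(\cdot|s,a)+\bar p}2+\alpha\,\mathrm{Unif}(\text{sinks})
\]
is plausible, where $p(\cdot|s,a)$ replaces $\bar p$ if the count is zero. With this one change to $p$, a policy that enters the block and always plays $a$ leaves it with probability at least $\alpha/4$ per step from step $3$ on. It saves at least $(1-o(1))\alpha H^2/8>1$ steps in expectation, so it appears feasible. The planner therefore chooses a policy of objective cost zero until all $2K(K+1)$ pairs in blocks have counts above $\gamma H^4$. This takes $\Omega(SAH^3)$ episodes.

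\end{document}
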